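# Every Nonempty Weak\*-Compact Set in the Dual of an Infinite-Dimensional Banach Space Is an Approximate Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion proved that a weakly compact subset of a Hilbert space is, after adding one dimension, a Kuratowski–Painlevé limit of approximate subdifferentials of Lipschitzian functions. We show that in infinite dimensions the limit, the additional dimension and the Hilbert structure are all unnecessary. If $X$ is any infinite-dimensional real Banach space, then every nonempty weak\*-compact set $K\subseteq X^*$ equals $\partial_af(0)$ for a function $f\colon X\to\mathbb R$ with the least possible Lipschitz modulus $\sup_{k\in K}\|k\|$. If in addition $X$ is a Hilbert space or $K$ is weak\*-separable, then $f$ can be chosen concave, with an arbitrarily small increase of the modulus. Infinite dimension is necessary: a nonempty countable compact subset of $\mathbb R^d$ is the approximate subdifferential of a Lipschitzian function if and only if it lies in the boundary of its convex hull.

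## 1. INTRODUCTION

The approximate subdifferential of Mordukhovich and Ioffe [11, 12, 14] assigns to a Lipschitzian function and a point a nonempty weak\*-compact set, which need not be convex. This paper determines which sets arise in this way when the underlying Banach space has infinite dimension.

The closest earlier work is that of Henrion. In [9] he realized every compact subset of $\mathbb R^d$ up to homeomorphism. In [10, Theorem 2.1] he constructed, for a weakly compact subset $K$ of a Hilbert space $\mathscr H$, equi-Lipschitzian functions $f_u\colon\mathbb R\times\mathscr H\to\mathbb R$ such that $\partial_af_u(0,0)$ converges to $\{0\}\times K$ in the Kuratowski–Painlevé sense as $u\downarrow0$. For norm compact $K$ he also obtained a homeomorphic copy of $K$ as a single subdifferential.

Other work concerns subdifferentials prescribed at many points. Borwein, Moors and Wang [4, 5] and Borwein and Wang [6] constructed Lipschitzian functions with large prescribed subdifferential mappings. For instance, a generic nonexpansive function on a separable Banach space has the dual ball as its Clarke subdifferential everywhere. Borwein, Borwein and Wang [2] showed that the approximate and Clarke subdifferentials can differ almost everywhere in dimension at least two. Daniilidis, Deville and Tapia-García [8] realized all compact connected subsets of $\mathbb R^d$ with nonempty interior by one differentiable locally Lipschitzian function. These results do not prescribe an arbitrary, possibly disconnected, set.

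Our main result, Theorem 2.1, says that on every infinite-dimensional Banach space the approximate subdifferentials at the origin of $1$-Lipschitzian functions are exactly the nonempty weak\*-compact subsets of the dual unit ball. No separability, smoothness or reflexivity is assumed. Theorem 2.2 provides concave functions in several cases, and implies that Henrion's family $f_u$ can be taken independent of $u$ in every Hilbert space. Proposition 2.1 shows that Theorem 2.1 fails in each $\mathbb R^d$.

From [10] we take the idea of lifting $K$ to a sphere and forming an infimum. Instead of one extra coordinate, we lift along directions that tend to zero in the weak\* topology, and we use different directions at different distances from the origin. Weak\*-null sequences are a familiar source of examples in differentiability theory; see Borwein and Fabian [3]. A sequence of directions is enough when $K$ is weak\*-separable. The general case rests on a dichotomy (Lemma 2.5): either large families of norming points can be pulled apart at little cost, or the dual space contains a long null family of unit vectors.

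Throughout, $X$ is a real Banach space, $B^*$ is the closed unit ball of $X^*$, and $\mathscr F$ is the collection of finite-dimensional subspaces of $X$. For a Lipschitzian $f\colon X\to\mathbb R$ and a subspace $L$ put
$$
\partial_L^-f(x)=\Big\{x^*\in X^*\ \Big|\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}t^{-1}\big(f(x+th)-f(x)\big)\ \ \forall h\in L\Big\}.
$$
The Dini subdifferential is $\partial^-f=\partial_X^-f$. For Lipschitzian functions, the definition used in [10, 11] takes the following form, where $\operatorname{cl}^*$ denotes weak\* closure.

**DEFINITION 1.1** (approximate subdifferential).
$$
\partial_af(z)=\bigcap_{L\in\mathscr F}\ \bigcap_{r>0}\ \operatorname{cl}^*\bigcup_{\|x-z\|<r}\partial_L^-f(x).
$$

It follows directly that
$$
f\text{ is $M$-Lipschitzian near }z\quad\Longrightarrow\quad\partial_af(z)\subseteq MB^*.\tag{1}
$$
We shall use the following known facts.

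**LEMMA 1.1.** *Let $f,g\colon X\to\mathbb R$ be Lipschitzian.*

1. (Ioffe [11, 12].) *The set $\partial_af(z)$ is nonempty and weak\*-compact, and $\partial_a(f+g)(z)\subseteq\partial_af(z)+\partial_ag(z)$.*
2. ([17, Chapters 8 and 9].) *If $X=\mathbb R^d$, then $\partial_af(z)$ consists of the limits of sequences $p_m\in\partial^-f(x_m)$ with $x_m\to z$, and $\partial_af$ has closed graph. If $z$ is a local minimizer of $f$ on the line $z+\mathbb Rh$, then $\langle p,h\rangle=0$ for some $p\in\partial_af(z)$.*
3. (Josefson [13], Nissenzweig [16].) *If $\dim X=\infty$, then $X^*$ contains a weak\*-null sequence of unit vectors.*
4. (Bishop and Phelps [1].) *The norm-attaining functionals of norm one are norm dense in the unit sphere of $X^*$.*

## 2. RESULTS

Our functions will be infima of nearly affine functions. The first lemma locates their partial subgradients, whether or not the infimum is attained.

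**LEMMA 2.1.** *Let $f$ be Lipschitzian and coincide near $x$ with $\inf_{a\in A}g_a$. Suppose that for each $a$ there is $q_a\in X^*$ such that $g_a-q_a$ is $\varepsilon$-Lipschitzian. Then*
$$
\inf_{a\in A}\|(x^*-q_a)|_L\|\le\varepsilon\qquad\forall L\in\mathscr F\ \ \forall x^*\in\partial_L^-f(x).
$$

*Proof.* Let $\tau>0$. Since $f$ is Lipschitzian and the unit sphere of $L$ is compact, for sufficiently small $t>0$ we have
$$
f(x+h)\ge f(x)+\langle x^*,h\rangle-\tau t\qquad(h\in L,\ \|h\|=t).
$$
Fix such a $t$ for which also $f=\inf_ag_a$ on the closed ball of radius $t$ about $x$. Choose $a$ with $g_a(x)\le f(x)+\tau t$. For the same vectors $h$,
$$
\langle q_a,h\rangle+\varepsilon t\ge g_a(x+h)-g_a(x)\ge\langle x^*,h\rangle-2\tau t .
$$
Hence $\|(x^*-q_a)|_L\|\le\varepsilon+2\tau$. ∎

Next we combine a sequence of such infima by placing them at decreasing scales. For a nonempty weak\*-compact $K\subseteq X^*$ and $L\in\mathscr F$, write $d_L(x^*)=\min_{k\in K}\|(x^*-k)|_L\|$. This function is weak\*-continuous, and $x^*\in K$ if and only if $d_L(x^*)=0$ for all $L\in\mathscr F$.

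**LEMMA 2.2.** *Let $K\subseteq X^*$ be nonempty and weak\*-compact, and let $I$ be a nonempty set. Let $(q_{i,n})_{i\in I,\,n\ge1}$ be bounded in $X^*$, let $v_{i,n}\in X$ satisfy $\|v_{i,n}\|\le2$, and let $(\varepsilon_n)$ be nonincreasing with limit $0$. Put*
$$
h_n(x)=\inf_{i\in I}\big(\langle q_{i,n},x\rangle+\varepsilon_n\|x-v_{i,n}\|\big),\qquad M_n=\varepsilon_n+\sup_{i\in I,\ m\ge n}\|q_{i,m}\|,
$$
*and assume:*

(G1) $\sup_id_L(q_{i,n})\to0$ *as $n\to\infty$, for each $L\in\mathscr F$.*

(G2) $K\subseteq\operatorname{cl}^*\{q_{i,m}\mid i\in I,\ m\ge n\}$ *for each $n$.*

(G3) $q_{i,n}\in\partial^-h_n(v_{i,n})$ *for all $i,n$.*

(G4) *For each $n$ there is $\beta_n>0$ such that $h_n(v_{i,n})+\beta_n\le\langle q_{j,m},v_{i,n}\rangle$ for all $i,j\in I$ and $m>n$.*

*Then there is an $M_1$-Lipschitzian $f\colon X\to\mathbb R$ with $f(0)=0$ and $\partial_af(0)=K$ which, for each $n$, is $M_n$-Lipschitzian near $0$. If all $\varepsilon_n$ vanish, then $f$ is concave.*

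*Proof.* We may assume $\beta_n\le1$. Let $M\ge1$ bound all $\|q_{i,n}\|$. Define
$$
r_1=1,\qquad c_n=r_n\beta_n/2,\qquad r_{n+1}=c_n/(6M),
$$
so that $r_n$ and $c_n$ decrease to $0$. Put
$$
f_n(x)=c_n+r_nh_n(x/r_n),\qquad f=\inf_nf_n .
$$
The estimates
$$
c_n-M\|x\|\le f_n(x)\le c_n+M\|x\|+\varepsilon_n(\|x\|+2r_n)
$$
give $|f(x)|\le M\|x\|$. Thus $f$ is finite, $M_1$-Lipschitzian and zero at the origin. It is concave if all $\varepsilon_n$ vanish.

If $m<n$ and $\|x\|<3r_n$, then $c_m\ge6Mr_n>2M\|x\|$, and so $f_m(x)>M\|x\|\ge f(x)$. Therefore
$$
f(x)=\inf_{m\ge n}f_m(x)\qquad(\|x\|<3r_n).\tag{2}
$$
In particular, $f$ is $M_n$-Lipschitzian on this ball. By (2) and Lemma 2.1, every $x^*\in\partial_L^-f(x)$ with $L\in\mathscr F$ and $\|x\|<3r_n$ satisfies
$$
d_L(x^*)\le\varepsilon_n+\sup_{i\in I,\ m\ge n}d_L(q_{i,m}).
$$
This bound passes to the weak\* closure, and its right-hand side tends to $0$ by (G1). Hence $\partial_af(0)\subseteq K$.

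Now let $x=r_nv_{i,n}$. For $m>n$, condition (G4) gives
$$
f_m(x)\ge\inf_j\langle q_{j,m},x\rangle\ge r_nh_n(v_{i,n})+2c_n=f_n(x)+c_n .
$$
The functions $f_m$ are equi-Lipschitzian, so (2) shows that $f=f_n$ near $x$. By (G3), $q_{i,n}\in\partial^-f(x)\subseteq\partial_L^-f(x)$ for every $L$. Since $\|x\|\le2r_n$, condition (G2) yields $K\subseteq\partial_af(0)$. ∎

The following lemma turns a bound on the Lipschitz modulus at the origin into a global bound.

**LEMMA 2.3.** *Let $f\colon X\to\mathbb R$ be $2$-Lipschitzian with $f(0)=0$. Suppose that, for every $\varepsilon>0$, it is $(1+\varepsilon)$-Lipschitzian near $0$. Then there is a $1$-Lipschitzian $F\colon X\to\mathbb R$ with $\partial_aF(0)=\partial_af(0)$.*

*Proof.* Let $\ell(r)\in[1,2]$ be the maximum of $1$ and the Lipschitz modulus of $f$ on $\{\|x\|\le r\}$. For $r\ge0$ put
$$
a(r)=\sup_{s>0}\big(1-1/\ell(s)\big)\min\{1,\sqrt{r/s}\}.
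$$
Then $a$ is nondecreasing and $1-1/\ell\le a\le1/2$. Moreover $a(r)\to0$ as $r\to0$, because $\ell(s)\to1$ as $s\to0$. Since $a(r)/\sqrt r$ is nonincreasing,
$$
2r\big(a(r')-a(r)\big)\le a(r)(r'-r)\qquad(0\le r\le r').
$$
Define $F(x)=\big(1-2a(\|x\|)\big)f(x)$. If $r=\|x\|\le\|y\|=r'$, then
$$
\begin{aligned}
|F(y)-F(x)|&\le\big(1-2a(r')\big)\ell(r')\|y-x\|+2\big(a(r')-a(r)\big)\ell(r')r\\
&\le\big(1-a(r')\big)\ell(r')\|y-x\|\le\|y-x\|.
\end{aligned}
$$
The same computation shows that $g=F-f$ is $3a(r)\ell(r)$-Lipschitzian on the ball of radius $r$. By (1), $\partial_a(\pm g)(0)\subseteq\{0\}$. Now apply the sum rule to $F=f+g$ and to $f=F-g$. ∎

We turn to the geometry needed for large sets $K$. A family $(e_\gamma)_{\gamma\in\Gamma}$ of unit vectors in $X^*$ is a *null family* if $(\langle e_\gamma,x\rangle)_\gamma\in c_0(\Gamma)$ for every $x\in X$. The next lemma produces such families. Its hypothesis is a Banach space form of the "randomly Sidon" condition studied by Bourgain and Lewko [7].

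**LEMMA 2.4.** *Let $(z_\gamma)_{\gamma\in\Gamma}$ be unit vectors in $X$ and let $c>0$. Suppose that*
$$
\mathbb E\Big\|\sum_\gamma\theta_\gamma a_\gamma z_\gamma\Big\|\ge c\sum_\gamma a_\gamma\tag{3}
$$
*for all finitely supported families $a_\gamma\ge0$, where the $\theta_\gamma$ are independent uniform signs. Then $X^*$ contains a null family indexed by $\Gamma$.*

*Proof.* The set
$$
C=\Big\{(e_\gamma)\in(B^*)^\Gamma\ \Big|\ \sum_\gamma\langle e_\gamma,x\rangle^2\le\|x\|^2\ \ \forall x\in X\Big\}
$$
is convex, and compact in the product of the weak\* topologies.

Let $A\subseteq\Gamma$ be finite and $a\in[0,\infty)^A$. For each $\theta\in\{-1,1\}^A$ choose $p(\theta)\in B^*$ norming $\sum_{\gamma\in A}\theta_\gamma a_\gamma z_\gamma$. Put $e_\gamma=\mathbb E[\theta_\gamma p(\theta)]$ for $\gamma\in A$, and $e_\gamma=0$ otherwise. Bessel's inequality gives $(e_\gamma)\in C$, and (3) gives
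$$
\sum_{\gamma\in A}a_\gamma\langle e_\gamma,z_\gamma\rangle\ge c\sum_{\gamma\in A}a_\gamma .
$$
Consequently the compact convex set $\{(\langle e_\gamma,z_\gamma\rangle)_{\gamma\in A}\mid(e_\gamma)\in C\}$ meets $[c,\infty)^A$. Otherwise the two sets would be strictly separated by a vector $a$ with nonnegative entries, contrary to the last inequality.

By compactness, some $(e_\gamma)\in C$ satisfies $\langle e_\gamma,z_\gamma\rangle\ge c$ for all $\gamma\in\Gamma$. Then $\|e_\gamma\|\ge c$, and $(e_\gamma/\|e_\gamma\|)$ is a null family. ∎

Some terminology is needed for the dichotomy. A *norming pair* is a pair $(p,u)\in X^*\times X$ with $\|p\|=\|u\|=\langle p,u\rangle=1$. For such a pair,
$$
\langle p'-p,x\rangle\le2\|x-u\|\qquad(p'\in B^*,\ x\in X).\tag{4}
$$
A family $(x_i)_{i\in I}$ in $X$ is *$\delta$-adapted* to a family $(p_i)_{i\in I}$ in $X^*$ if, for each $i$,
$$
\inf_{j\ne i}\|x_j-x_i\|>0\qquad\text{and}\qquad\langle p_j-p_i,x_i\rangle\le\delta\|x_j-x_i\|\quad\forall j\in I.\tag{5}
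$$
A family of norming pairs $(p_i,u_i)$ is *$\delta$-resolvable* if for every $\eta>0$ there is a family $(x_i)$, $\delta$-adapted to $(p_i)$, with $\|x_i-u_i\|\le\eta$ for all $i$. This property passes to subfamilies.

Finally, a cardinal $\lambda$ is *tame* if, for every $\delta\in(0,1]$, each family of norming pairs whose index set has cardinality at most $\lambda$ can be partitioned into countably many $\delta$-resolvable subfamilies. Partitioning into singletons shows that every $\lambda\le\aleph_0$ is tame.

**LEMMA 2.5.** *Let $X$ be infinite-dimensional with density character $\kappa$, and suppose that $\lambda\le\kappa$ is not tame. Put $\nu=\kappa$ if $\lambda<\kappa$, and let $\nu$ be the cofinality $\operatorname{cf}\kappa$ if $\lambda=\kappa$. Then $X^*$ contains a null family indexed by $\nu$.*

*Proof.* The cardinal $\lambda$ is uncountable. By the Josefson–Nissenzweig theorem we may assume that $\nu$ is uncountable too. Fix $\delta\in(0,1]$ for which the condition defining tameness fails. Call a closed subspace of $X$ *small* if its density character is less than $\lambda$.

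We use a derivation in the spirit of Szlenk [18]. For nonempty $D\subseteq B^*$ put $\sigma_D(y)=\sup_{p\in D}\langle p,y\rangle$. Let $D'$ be the set of those $p\in D$ for which there is a small subspace $Z$ with
$$
\sigma_D(y)\ge\langle p,y\rangle+\delta\operatorname{dist}(y,Z)\qquad\forall y\in X.\tag{6}
$$
Set $\emptyset'=\emptyset$, $D_0=B^*$ and $D_{m+1}=D_m'$.

*Step 1: every $D_m$ is nonempty.* Suppose not, and consider any family of norming pairs $(p_\xi,u_\xi)_{\xi<\mu}$, where $\mu\le\lambda$ is a cardinal. Define $m(\xi)$ by $p_\xi\in D_{m(\xi)}\setminus D_{m(\xi)+1}$.

We choose vectors $y_\xi$ recursively. The subspace
$$
Y_\xi=\overline{\operatorname{span}}\big(\{u_\zeta\mid\zeta\le\xi\}\cup\{y_\zeta\mid\zeta<\xi\}\big)
$$
is small. Hence some $y_\xi$ violates (6) with $D=D_{m(\xi)}$, $p=p_\xi$ and $Z=Y_\xi$. Since $p_\xi\in D_{m(\xi)}$, this vector is not in $Y_\xi$. After multiplying it by a positive number we have
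$$
\operatorname{dist}(y_\xi,Y_\xi)=1,\qquad\sigma_{D_{m(\xi)}}(y_\xi)<\langle p_\xi,y_\xi\rangle+\delta .
$$

Partition the indices into countably many classes according to the integers $m(\xi)$ and $N=\lceil\|y_\xi\|\rceil$. Fix a class and $\eta>0$. Put $s=\eta/N$ and $x_\xi=u_\xi+sy_\xi$, so that $\|x_\xi-u_\xi\|\le\eta$. If $\zeta<\xi$, then $x_\zeta-u_\xi\in Y_\xi$, whence $\|x_\xi-x_\zeta\|\ge s$. For distinct $\xi,\zeta$ in the class, in either order, we have $p_\zeta\in D_{m(\xi)}$ and therefore
$$
\langle p_\zeta-p_\xi,x_\xi\rangle\le s\langle p_\zeta-p_\xi,y_\xi\rangle\le s\delta\le\delta\|x_\zeta-x_\xi\|.
$$
Thus every class is $\delta$-resolvable. Since the family was arbitrary, this contradicts the choice of $\delta$.

*Step 2: a midpoint inequality.* Fix $x\in X$. For each $m$ choose a sequence in $D_{m+1}$ along which $\langle\cdot,x\rangle$ tends to $\sigma_{D_{m+1}}(x)$. For each term $p$ of this sequence choose a small subspace satisfying (6) with $D=D_m$. Denote by $\mathscr Z(x)$ the countable collection of all subspaces so obtained, for all $m$.

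Let $Z$ be a closed subspace containing $x$ and all members of $\mathscr Z(x)$. For $z\in X$, the distance from $x\pm z$ to each member is at least $\operatorname{dist}(z,Z)$. Average (6) over $y=x\pm z$ and pass to the limit along the chosen sequence. This gives
$$
\tfrac12\big[\sigma_{D_m}(x+z)+\sigma_{D_m}(x-z)\big]\ge\sigma_{D_{m+1}}(x)+\delta\operatorname{dist}(z,Z)\qquad(m\ge0).\tag{7}
$$

*Step 3: a family satisfying* (3). We choose unit vectors $z_\xi$, $\xi<\nu$, recursively. Let $Q_\xi$ be the rational span of $\{z_\zeta\mid\zeta<\xi\}$, with $Q_0=\{0\}$. Let $Z_\xi$ be the closed span of $Q_\xi$ and of all members of $\mathscr Z(x)$, $x\in Q_\xi$.

The space $Z_\xi$ is generated by at most $\max\{|\xi|,\aleph_0\}<\nu$ small subspaces. If $\lambda<\kappa$, its density character is at most $\max\{|\xi|,\lambda\}<\kappa$. If $\lambda=\kappa$, its density character is bounded by a sum of fewer than $\operatorname{cf}\kappa$ cardinals below $\kappa$, and is again less than $\kappa$. Hence $Z_\xi\ne X$, and there is a unit vector $z_\xi$ with $\operatorname{dist}(z_\xi,Z_\xi)\ge1/2$.

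Let $\xi_1<\dots<\xi_l$, let $a_1,\dots,a_l\ge0$ be rational, and put $S_j=\sum_{i\le j}\theta_ia_iz_{\xi_i}$. Every value of $S_{j-1}$ belongs to $Q_{\xi_j}$, so (7) yields
$$
\mathbb E\,\sigma_{D_{l-j}}(S_j)\ge\mathbb E\,\sigma_{D_{l-j+1}}(S_{j-1})+\delta a_j/2\qquad(j=1,\dots,l).
$$
Since $\sigma_{D_0}=\|\cdot\|$ and $S_0=0$, summation gives (3) with $c=\delta/2$ for rational coefficients. Continuity extends it to real ones, and Lemma 2.4 applies. ∎

**COROLLARY 2.1.** *Let $X$ be infinite-dimensional with density character $\kappa$, and let $|I|=\kappa$. There are an infinite set $\Gamma$ which indexes a null family in $X^*$, and a map $\pi\colon I\to\Gamma$ whose fibers all have tame cardinality.*

*Proof.* If $\kappa$ is tame, take $\Gamma=\mathbb N$ and $\pi$ constant, and use the Josefson–Nissenzweig theorem. If some $\lambda<\kappa$ is not tame, Lemma 2.5 allows $\Gamma=\kappa$ with $\pi$ bijective. In the remaining case $\kappa$ is the least cardinal that is not tame. Lemma 2.5 then allows $\Gamma=\operatorname{cf}\kappa$, and $I$ can be partitioned into $\operatorname{cf}\kappa$ sets of cardinality less than $\kappa$. ∎

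The last preparation uses the null family to keep different fibers apart.

**LEMMA 2.6.** *Let $(e_\gamma)_{\gamma\in\Gamma}$ be a null family, and let the fibers of $\pi\colon I\to\Gamma$ have tame cardinality. Let $(p_i,u_i)_{i\in I}$ be norming pairs with $\langle e_{\pi(i)},u_i\rangle>0$. For every $\delta\in(0,1]$ there are $t_i\in[1,3/2]$ and $x_i\in X$ with $\|x_i-u_i\|\le\delta/32$ such that $(t_ix_i)_{i\in I}$ is $\delta$-adapted to $(p_i)_{i\in I}$.*

*Proof.* We first partition $I$ into countably many $\delta$-resolvable classes, by a device familiar from partitions of unity on $c_0(\Gamma)$ (compare [19]).

Partition each fiber of $\pi$ into $\delta$-resolvable parts numbered by positive integers, and fix a linear order on $\Gamma$. For each $i$, choose rationals $0<a<b<\langle e_{\pi(i)},u_i\rangle$ such that no number $\langle e_\gamma,u_i\rangle$ lies in $[a,b]$. The set $A_i=\{\gamma\mid\langle e_\gamma,u_i\rangle>b\}$ is finite and contains $\pi(i)$. Classify $i$ according to $a$, $b$, the position of $\pi(i)$ in $A_i$, and the number of the part containing $i$. There are countably many classes.

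Suppose that $i,j$ are in the same class and $\|u_i-u_j\|\le b-a$. For $\gamma\in A_i$ we have $\langle e_\gamma,u_j\rangle>a$, hence $\gamma\in A_j$. By symmetry $A_i=A_j$, and so $\pi(i)=\pi(j)$.

Fix a class and $0<\eta\le\delta(b-a)/4$. The intersection of the class with each fiber is $\delta$-resolvable, so on each intersection we can choose a $\delta$-adapted family with $\|x_i-u_i\|\le\eta$. If $i,j$ are in the class and $\pi(i)\ne\pi(j)$, the preceding paragraph and (4) give
$$
\|x_i-x_j\|\ge(b-a)/2,\qquad\langle p_j-p_i,x_i\rangle\le2\eta\le\delta\|x_i-x_j\|.
$$
Thus the whole class is $\delta$-resolvable.

Enumerate the classes as $J_1,J_2,\dots$. On $J_l$ choose a $\delta$-adapted family with $\|x_i-u_i\|\le\delta2^{-l-4}$, and put $t_i=1+2^{-l}$ and $w_i=t_ix_i$. Multiplication by a positive constant preserves (5), so $(w_i)$ is $\delta$-adapted on each class.

For $i\in J_l$ we have $\big|\|w_i\|-1-2^{-l}\big|\le2^{-l-3}$. Hence, for $j\in J_{l'}$ with $l'\ne l$,
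$$
\|w_i-w_j\|\ge2^{-\min\{l,l'\}-2}\ge2^{-l-2},
$$
whereas (4) gives $\langle p_j-p_i,w_i\rangle\le\delta2^{-l-2}$. This proves (5) on all of $I$. ∎

We can now prove the main result.

**THEOREM 2.1.** *Let $X$ be an infinite-dimensional real Banach space, let $K\subseteq X^*$ be nonempty and weak\*-compact, and put $R=\sup_{k\in K}\|k\|$. There is an $R$-Lipschitzian function $f\colon X\to\mathbb R$ such that*
$$
\partial_af(0)=K .
$$
*No function with a smaller Lipschitz modulus has this property.*

*Proof.* The number $R$ is finite by the uniform boundedness principle, and the last assertion follows from (1). If $R=0$, take $f=0$. Otherwise we may assume $R=1$.

Let $\kappa$ be the density character of $X$. The weak\* topology of $B^*$ has a base of cardinality at most $\kappa$. Allowing repetitions, we can therefore choose a weak\*-dense family $(k_i)_{i\in I}$ in $K$ with $|I|=\kappa$. Take $\Gamma$ and $\pi$ from Corollary 2.1. Since $|\Gamma\times\mathbb N|=|\Gamma|$, there is a null family $(e_{\gamma,n})$ indexed by $\Gamma\times\mathbb N$. It satisfies
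$$
\sup_{\gamma\in\Gamma}\|e_{\gamma,n}|_L\|\to0\quad(n\to\infty)\qquad\forall L\in\mathscr F.\tag{8}
$$

Put
$$
\delta_n=2^{-n-2},\qquad\rho_n=1+2\delta_n,\qquad\varepsilon_n=3\delta_n .
$$
Choose $s_{i,n}\in(0,3]$ with $\|k_i+s_{i,n}e_{\pi(i),n}\|=\rho_n$. By the Bishop–Phelps theorem there are norming pairs $(p_{i,n},u_{i,n})$ such that $q_{i,n}=\rho_np_{i,n}$ satisfies
$$
\|q_{i,n}-k_i-s_{i,n}e_{\pi(i),n}\|\le\delta_n.\tag{9}
$$
By (8) and (9), $\|(q_{i,n}-k_i)|_L\|\to0$ uniformly in $i$ for each $L\in\mathscr F$. This gives (G1) and (G2).

Evaluation at $u_{i,n}$ in (9) yields
$$
1+2\delta_n\le1+s_{i,n}\langle e_{\pi(i),n},u_{i,n}\rangle+\delta_n,
$$
so $\langle e_{\pi(i),n},u_{i,n}\rangle>0$. For each $n$, apply Lemma 2.6 to the null family $(e_{\gamma,n})_{\gamma\in\Gamma}$ with $\delta=\delta_n$. We obtain a family $w_{i,n}=t_{i,n}x_{i,n}$, $i\in I$, that is $\delta_n$-adapted to $(p_{i,n})_{i\in I}$. Set $v_{i,n}=-w_{i,n}$. Then $\|v_{i,n}\|\le2$. Define $h_n$ as in Lemma 2.2.

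At the point $v_{i,n}$, the $j$th function in the infimum defining $h_n$ exceeds the $i$th by
$$
\rho_n\langle p_{i,n}-p_{j,n},w_{i,n}\rangle+3\delta_n\|w_{i,n}-w_{j,n}\|\ge\delta_n\|w_{i,n}-w_{j,n}\|,
$$
where we used (5) and $\rho_n\le2$. For fixed $i$ and $n$, the right-hand side is bounded away from zero over $j\ne i$. The functions in the infimum are equi-Lipschitzian, so
$$
h_n(x)=\langle q_{i,n},x\rangle+\varepsilon_n\|x-v_{i,n}\|\qquad\text{for $x$ near }v_{i,n}.
$$
This proves (G3).

For $m>n$ we have $\|q_{j,m}\|\le\rho_{n+1}=\rho_n-\delta_n$, and consequently
$$
\langle q_{j,m},v_{i,n}\rangle-h_n(v_{i,n})\ge t_{i,n}\Big[\rho_n\Big(1-\frac{\delta_n}{32}\Big)-\rho_{n+1}\Big(1+\frac{\delta_n}{32}\Big)\Big]\ge\frac{\delta_n}2 .
$$
This is (G4).

Lemma 2.2 now gives a function whose approximate subdifferential at $0$ is $K$. Here $M_n=1+5\delta_n$, so $M_1\le2$ and $M_n\to1$. Lemma 2.3 replaces this function by a $1$-Lipschitzian one with the same approximate subdifferential at $0$. ∎

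On a weakly compactly generated Asplund space, in particular on a reflexive space, the approximate subdifferential of a Lipschitzian function coincides with Mordukhovich's sequential limiting subdifferential ([15]; see also [14, Theorem 3.59]). On infinite-dimensional spaces of this class, Theorem 2.1 therefore holds for the limiting subdifferential as well.

In several cases the norm terms in $h_n$ can be omitted. The construction then needs only Lemmas 2.1 and 2.2 and gives a concave function.

**THEOREM 2.2.** *Let $K\subseteq X^*$ be nonempty and weak\*-compact, let $R=\sup_{k\in K}\|k\|$, and let $\varepsilon>0$. Assume one of the following:*

1. *$X$ is an infinite-dimensional Hilbert space.*
2. *$X$ is infinite-dimensional and $K$ is weak\*-separable (which is automatic if $X$ is separable).*
3. *$X$ is the Euclidean space $\mathbb R^d$, $d\ge1$, and $K$ lies in the boundary, taken in $\mathbb R^d$, of its convex hull.*

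*Then $K=\partial_af(0)$ for a concave $(R+\varepsilon)$-Lipschitzian function $f\colon X\to\mathbb R$.*

*Proof.* We apply Lemma 2.2 with all $\varepsilon_n=0$. In the first two cases let $(e_n)$ be a weak\*-null sequence of unit functionals, and put $\rho_n=R+\varepsilon2^{-n}$. For $k\in K$ choose $s_n(k)\in(0,2R+\varepsilon]$ so that $Q_n(k)=k+s_n(k)e_n$ has norm $\rho_n$. In the last two cases let $(k_n)$ be a sequence in $K$ all of whose tails are weak\*-dense in $K$.

*Case 1.* Identify $X^*$ with $X$. Take $I=K$, $q_{k,n}=Q_n(k)$ and $v_{k,n}=-q_{k,n}/\rho_n$. Then $h_n\ge-\rho_n\|\cdot\|$, with equality at $v_{k,n}$. The gradient of this minorant at $v_{k,n}$ is $q_{k,n}$, which gives (G3). Condition (G4) holds with $\beta_n=\rho_n-\rho_{n+1}$.

*Case 2.* Let $I$ be a singleton and $q_n=Q_n(k_n)$. Choose a unit vector $v_n$ with $\langle q_n,v_n\rangle<-\rho_{n+1}$. This gives (G4), and (G3) holds because $h_n=q_n$ is linear.

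*Case 3.* Again let $I$ be a singleton. A supporting hyperplane at $k_n$ gives a unit vector $v_n$ with $\langle k_n,v_n\rangle=\min_{k\in K}\langle k,v_n\rangle$. Put $q_n=k_n-\varepsilon2^{-n}v_n$. Then (G3) is trivial, and (G4) holds with $\beta_n=\varepsilon2^{-n-1}$.

In each case the perturbations of the points of $K$ tend to zero uniformly on the unit ball of every $L\in\mathscr F$, so (G1) and (G2) hold. Moreover $M_1\le R+\varepsilon$. ∎

In particular, the limit in [10, Theorem 2.1] can be replaced by an equality, whatever the dimension of the Hilbert space.

**COROLLARY 2.2.** *For every nonempty weakly compact subset $K$ of a real Hilbert space $\mathscr H$ there is a concave Lipschitzian $f\colon\mathbb R\times\mathscr H\to\mathbb R$ with $\partial_af(0,0)=\{0\}\times K$.*

*Proof.* Apply the first case of Theorem 2.2 if $\dim\mathscr H=\infty$, and the third case otherwise. ∎

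It remains to show that the additional dimension cannot in general be removed when $\dim\mathscr H<\infty$. On the line this is known, since an approximate subdifferential of a continuous function has at most two components there [10, Theorem 2.2]. The next proposition gives an obstruction in every finite dimension.

**PROPOSITION 2.1.** *A nonempty, at most countable, compact set $K\subseteq\mathbb R^d$, $d\ge1$, equals $\partial_af(0)$ for some Lipschitzian $f\colon\mathbb R^d\to\mathbb R$ if and only if $K$ lies in the boundary of its convex hull.*

*Proof.* Sufficiency is contained in Theorem 2.2. For necessity let $K=\partial_af(0)$. We first prove the following claim.

*Claim.* Let $x_m\to0$, $p_m\in\partial^-f(x_m)$, $p_m\to k$, $\|h\|=1$ and $b>\langle k,h\rangle$. Then there is $r>0$ such that, for all large $m$,
$$
f(x_m+th)\le f(x_m)+bt\qquad(0\le t\le r).\tag{10}
$$

Since $K$ is countable, we may decrease $b$ slightly and assume $b\notin\langle K,h\rangle$. The mapping $\partial_af$ is bounded and has closed graph, so there is $r>0$ with $b\notin\langle\partial_af(x),h\rangle$ for $\|x\|\le2r$.

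Take $m$ so large that $\|x_m\|\le r$ and $\langle p_m,h\rangle<b$. By Lemma 1.1(2), the function $\varphi(t)=f(x_m+th)-bt$ has no local minimizer in $(-r,r)$. On the other hand, $p_m\in\partial^-f(x_m)$ implies $\varphi(t)>\varphi(0)$ for $t<0$ close to $0$. If also $\varphi(t)>\varphi(0)$ for some $t\in(0,r]$, there would be a local minimizer between these two arguments. This proves the claim.

Suppose now that a point of $K$ is interior to the convex hull of $K$. After subtracting an affine function, we may assume that this point is $0$ and that $f(0)=0$. Choose $x_m\to0$ and $p_m\in\partial^-f(x_m)$ with $p_m\to0$. Write $x_m=t_mh_m$ with $t_m\ge0$ and $\|h_m\|=1$, and pass to a subsequence with $h_m\to h$.

There are $k\in K$ and $c>0$ with $\langle k,h\rangle<-2c$. Apply (10) to a sequence of subgradients converging to $k$, as provided by Lemma 1.1(2), and pass to the limit. This gives
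$$
f(th)\le-2ct\qquad\text{for all small }t\ge0.
$$
In particular, every element of $\partial^-f(0)$ has norm at least $2c$, so $t_m>0$ for large $m$.

Finally apply (10) to $(x_m,p_m)$ with the direction $-h$ and $b=c$. We obtain
$$
f(x_m-t_mh)\le f(x_m)+ct_m\le f(t_mh)+ct_m+o(t_m)\le-ct_m+o(t_m).
$$
But $\|x_m-t_mh\|=o(t_m)$, so the left-hand side is $o(t_m)$. This is a contradiction. ∎

For example, $\{-1,0,1\}^d$ is not the approximate subdifferential of a Lipschitzian function on $\mathbb R^d$. Together with Theorem 2.1 this gives a characterization of infinite dimension.

**COROLLARY 2.3.** *A real Banach space $X\ne\{0\}$ is infinite-dimensional if and only if every nonempty weak\*-compact subset of $X^*$ equals $\partial_af(0)$ for some Lipschitzian $f\colon X\to\mathbb R$.*
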